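# A SQUARE ROOT LAW FOR STRUCTURED SECANT METHODS

Claude

*Autonomous unpublished manuscript*

## Abstract

Secant methods for a nonlinear system $F(x)=0$ often draw their Jacobian approximations from an affine set $\mathcal A$ that expresses some known structure. If $\mathcal A$ has dimension $q$, identifying a member of it can take $q$ evaluations of $F$. We show that solving the system takes only about $\sqrt q$, whatever the structure and the number of unknowns, and even when the structure holds only approximately.

We assume that $\|A_*^{-1}\|\le\beta$ and that $F-A_*$ has Lipschitz constant at most $\delta/\beta$, where $A_*\in\mathcal A$ is unknown, $\beta$ and $\delta$ are known, and $\delta$ is below an absolute constant. A randomized secant method then reduces the error to $\varepsilon\beta$ times the initial residual, with probability 0.99, in $O\big(\sqrt{q\log 2q}+\log(1/\varepsilon)/\log(1/\delta)\big)$ evaluations. It needs no symmetry, differentiability, transposed products or initial Jacobian estimate. In the worst case over $\mathcal A$ the count is optimal up to the factor $\sqrt{\log 2q}$. For an arbitrary set of $N$ matrices the first term becomes $\sqrt{\log 2N}$.

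These bounds count evaluations only, and in general the method includes an exhaustive search. When the Jacobians of $F$ lie in the affine set $\mathcal A$, or near it in the Frobenius norm, one least change update in a suitably weighted norm replaces the search.

## 1. Introduction

We consider the problem

$$\text{given } F:\mathbb R^n\to\mathbb R^n \text{ and } x_1\in\mathbb R^n,\text{ find } x_* \text{ with } F(x_*)=0, \tag{1.1}$$

when only values of $F$ are available and their cost dominates the computation. Usually something is known about the Jacobian. It may be sparse, some of its entries may be given, or it may be close to a combination of a few known matrices. Dennis and Schnabel [9] represent all such knowledge by an affine set $\mathcal A$ of matrices. After a step $s$ that changes $F$ by $y$, they replace the current approximation $A$ by the solution of

$$\min_{A_+\in\mathcal A}\|A_+-A\|_F \quad\text{among the minimizers in }\mathcal A\text{ of } \|A_+s-y\|. \tag{1.2}$$

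This makes sense even if the structure is inconsistent with the secant equation $A_+s=y$. Their last section raises two questions: when it pays to use a given structure, and which weighted norm should measure the change.

In this paper we determine, up to a logarithmic factor, how many evaluations a structure of a given dimension can require. Our assumption is that some member of $\mathcal A$ would be a good fixed substitute for the Jacobian:

$$\|A_*^{-1}\|\le\beta,\qquad \operatorname{Lip}(F-A_*)\le\delta/\beta\qquad\text{for some }A_*\in\mathcal A. \tag{1.3}$$

Here $0<\delta\le 1/2$. The method is given $\mathcal A$, $\beta$ and $\delta$, but not $A_*$. Under (1.3) the chord iteration $x_+=x-A_*^{-1}F(x)$ is a contraction, so $x_*$ exists and is unique. A user who knew $A_*$ could reach

$$\|x-x_*\|\le\varepsilon\beta\|F(x_1)\| \tag{1.4}$$

in about $\log(1/\varepsilon)/\log(1/\delta)$ evaluations. We prove that if $\dim\mathcal A=q$ and $\delta$ is below an absolute constant, then

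$$O\left(\sqrt{q\log 2q}+\frac{\log(1/\varepsilon)}{\log(1/\delta)}\right) \tag{1.5}$$

evaluations suffice, with probability 0.99, without knowing $A_*$. The constant is absolute. In particular it does not depend on $n$, on $\|A_*\|$, or on how $\mathcal A$ lies in the space of matrices.

The classical convergence theory for least change updates [5], [10] is local and asymptotic, and requires a good initial matrix. Explicit superlinear rates were obtained later for minimization [19], for Broyden's method [17], and globally for smooth strongly monotone equations [15]. They depend on $n$, either directly or through the Frobenius norm of the initial Jacobian error. For particular structures the Jacobian can be estimated from few products; see [7], [12], [18].

The closest result for general structures is that of Amsel et al. [2]. They approximate a matrix from a $q$-dimensional family, in the Frobenius norm, with about $\sqrt q$ products, and from a family of $N$ matrices with about $\sqrt{\log N}$. Their method multiplies by the transpose as well as by the matrix, and they show that the square root is lost without the transpose. For example, if one full row is unknown, then $q=n$ and each product gives one equation for that row. Values of $F$ do not supply transposed products, so (1.5) cannot be obtained by learning $A_*$. For unstructured linear systems, Dereziński, Epperly and Meyer [11] show that about $n$ products are needed when the transpose is unavailable. This is the case $q=n^2$ of our lower bound.

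Our method learns all but about $\sqrt q$ rows of $A_*$, in a suitable basis, and never identifies the others. In section 2 we show that such a partial model is enough to solve (1.1). In section 3 we construct a weighted norm in which one least change update produces the model, provided the Jacobians lie in or near $\mathcal A$. In section 4 we remove that proviso and also treat sets that are not affine. Section 5 contains the main theorem and the lower bounds. Section 6 discusses applications and limitations.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{trace}(A^TB)$. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $\preceq$ is the semidefinite order. All projectors are orthogonal. The letter $C$ denotes absolute constants, which may differ from place to place. Arithmetic is exact. In the proofs we take $\beta=1$, as we may after multiplying $F$ and $\mathcal A$ by $\beta$.

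## 2. Deriving a secant method from a partial model

For a subspace $U\subset\mathbb R^n$ let $P$ be the projector onto $U$ and let $Q=I-P$. Given $m\ge1$ and $\gamma>0$, we call a pair $(U,B)$ an *$(m,\gamma)$-model* of $F$ if $\dim U\le m$, $B=QB$, and there is a matrix $L=QL$ with

$$\|L\|_F\le\gamma\sqrt m,\qquad \operatorname{Lip}(QF-B-L)\le\gamma. \tag{2.1}$$

The matrix $L$ need not be known. The model says nothing about the equations $PF$, whose derivatives may be arbitrarily large. It remains a model if $m$ or $\gamma$ is increased.

Our iteration applies Broyden's update [4] to an $n\times2n$ matrix. This matrix predicts the change in $F$ from the step and from the change in $QF$ that the step is meant to produce. A parameter $\omega\ge1$ weights the second of these.

To start, choose a matrix $V$ with $\dim U$ orthonormal columns $v_i$ and $BV=0$. This is possible because $\operatorname{rank}B\le n-\dim U$. Let $Y_V$ have columns $F(x_1+v_i)-F(x_1)$. Write $F_k=F(x_k)$ and set

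$$M_1=(B+PY_VV^T,\ 0),\qquad \rho_0=\omega^2\|F_1\|.$$

At step $k$, if $F_k=0$, all later iterates equal $x_k$. Otherwise take a nonzero solution $(s_k,\alpha_k)$, with $\alpha_k\ge0$, of

$$M_k\phi_k=-\alpha_kF_k,\qquad\text{where }\ \phi_k=\begin{pmatrix}s_k\\-\alpha_k\omega QF_k\end{pmatrix}. \tag{2.2}$$

These are $n$ homogeneous equations in $n+1$ unknowns, so a solution exists, and $\phi_k\ne0$ because $F_k\neq 0$. Scale the solution by the largest positive factor for which $\alpha_k\le1$ and $\|\phi_k\|\le2\rho_{k-1}$. Then put

$$\begin{gathered}\rho_k=\|\phi_k\|,\qquad x_{k+1}=x_k+s_k,\qquad y_k=F_{k+1}-F_k,\\ r_k=y_k-M_k\phi_k,\qquad M_{k+1}=M_k+r_k\phi_k^T/\rho_k^2 .\end{gathered}\tag{2.3}$$

Broyden's update is a least change update for every left weight at once [9, Corollary 2.3]. This lets us analyze it with a weight that involves the unknown $A_*$. The next lemma is the form of the argument of [5] that we need.

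**Lemma 2.1:** For any $Z\in\mathbb R^{n\times n}$ and $M_*\in\mathbb R^{n\times2n}$,

$$\Big(\sum_{j<k}\frac{\|Zr_j\|^2}{\rho_j^2}\Big)^{1/2}\le\|M_*-ZM_1\|_F+2\Big(\sum_{j<k}\frac{\|Zy_j-M_*\phi_j\|^2}{\rho_j^2}\Big)^{1/2}.$$

**Proof:** Let $E_j=M_*-ZM_j$, $u_j=\phi_j/\rho_j$ and $\nu_j=(Zy_j-M_*\phi_j)/\rho_j$. Then $Zr_j/\rho_j=E_ju_j+\nu_j$ and $E_{j+1}=E_j(I-u_ju_j^T)-\nu_ju_j^T$. Hence

$$\|E_{j+1}\|_F^2=\|E_j\|_F^2-\|E_ju_j\|^2+\|\nu_j\|^2 .$$

Summing gives $\sum\|E_ju_j\|^2\le\|E_1\|_F^2+\sum\|\nu_j\|^2$, and the triangle inequality finishes the proof. ∎

**Theorem 2.2:** Let (1.3) hold with $\beta=1$, and let $(U,B)$ be an $(m,\gamma)$-model of $F$ with $\gamma\ge\delta$. Then for all $k\ge m$ the iteration (2.2), (2.3) satisfies

$$\|x_k-x_*\|\le2\omega^2\|F_1\|\left(92\,\omega\gamma+\frac7\omega\sqrt{\frac mk}\right)^{k}. \tag{2.4}$$

**Proof:** We may assume $F_j\ne0$ for $j<k$. Let $H=A_*^{-1}$. Then $\|H\|\le1$, and whenever a step $s$ changes $F$ by $y$,

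$$\|Hy-s\|\le\delta\|s\|\le\gamma\|s\|. \tag{2.5}$$

In particular $\|x_k-x_*\|\le2\|HF_k\|$. We first bound the prediction errors $r_j$ and then convert that bound into (2.4).

Apply Lemma 2.1 with $Z=Q$ and $M_*=(B+L,\,0)$. By (2.1),

$$\Big(\sum_{j<k}\|Qr_j\|^2/\rho_j^2\Big)^{1/2}\le\gamma\sqrt m+2\gamma\sqrt k\le3\gamma\sqrt k. \tag{2.6}$$

Next let $\Pi$ be the projector onto $HU$, and take $Z=HP$ and $M_*=(\Pi,\,-\omega^{-1}\Pi H)$. We have $HP=\Pi HP$ and $Qr_j=Qy_j+\alpha_jQF_j$. Therefore

$$HPy_j-M_*\phi_j=\Pi\,(Hy_j-s_j-HQr_j),$$

which has norm at most $\gamma\rho_j+\|Qr_j\|$.

To bound the initial error, note that $\|HY_V-V\|_F\le\gamma\sqrt m$ by (2.5), and $\|QY_V\|_F\le2\gamma\sqrt m$ by (2.1) and $BV=0$. So $\|HPY_V-V\|_F\le3\gamma\sqrt m$. Multiplying by $I-\Pi$ gives $\|(I-\Pi)V\|_F\le3\gamma\sqrt m$. The projectors $\Pi$ and $VV^T$ have equal rank, so $\|\Pi-VV^T\|_F^2=2\|(I-\Pi)V\|_F^2$. It follows that

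$$\|M_*-HPM_1\|_F\le\|\Pi-HPY_VV^T\|_F+\omega^{-1}\|\Pi H\|_F\le8\gamma\sqrt m+\sqrt m/\omega .$$

Lemma 2.1 and (2.6) now give

$$\Big(\sum_{j<k}\|HPr_j\|^2/\rho_j^2\Big)^{1/2}\le16\gamma\sqrt k+\sqrt m/\omega. \tag{2.7}$$

Define $\tau_j=\gamma+(\|HPr_j\|+2\omega\|Qr_j\|)/\rho_j$. By (2.6), (2.7) and the Cauchy-Schwarz inequality,

$$\sum_{j<k}\tau_j\le23\,\omega\gamma k+\sqrt{mk}/\omega. \tag{2.8}$$

We measure progress by $z_j=(HF_j,\ \omega QF_j)\in\mathbb R^{2n}$. Since $r_j=y_j+\alpha_jF_j$,

$$z_{j+1}=(1-\alpha_j)z_j+(Hr_j,\ \omega Qr_j),\qquad \alpha_jz_j+\phi_j=(Hr_j-Hy_j+s_j,\ 0).$$

Consequently

$$\|z_{j+1}\|\le(1-\alpha_j)\|z_j\|+\tau_j\rho_j,\qquad \rho_j\le\|z_j\|+\tau_j\rho_j .$$

Put $c_j=\|z_j\|/\rho_{j-1}$. The scaling rule ensures that $\rho_j\le2\rho_{j-1}$, with equality unless $\alpha_j=1$. In both cases

$$c_{j+1}\le\tfrac12c_j+\tau_j,\qquad \rho_j\le(c_j+2\tau_j)\rho_{j-1}.$$

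Summing the first inequality gives $\sum_{j\le k}c_j\le2c_1+2\sum_{j<k}\tau_j$. The second, together with the inequality of the arithmetic and geometric means, gives

$$\|z_k\|\le\rho_0\,c_k\prod_{j<k}(c_j+2\tau_j)\le\rho_0\Big(\frac{2c_1+4\sum_{j<k}\tau_j}{k}\Big)^k .$$

Finally $c_1\le\sqrt2/\omega$, so (2.4) follows from (2.8). ∎

The use of the inequality of the means to obtain explicit rates comes from [17], [19]. Rectangular least change updates were studied by Walker and Watson [22]. Separate treatment of a small troublesome subspace is the idea of the recursive projection method of Shroff and Keller [21].

## 3. Choosing the measure of change

We now construct models from random secant pairs. A *probe* is a standard normal vector $g\in\mathbb R^n$ together with

$$y(g)=\tfrac12\big(F(x_1+g)-F(x_1-g)\big).$$

It costs two evaluations. We collect $p$ independent probes in $n\times p$ matrices $G$ and $Y$. If $\operatorname{Lip}(F-A)\le\gamma$, then $y(g)-Ag$ is an odd function of $g$ with Lipschitz constant at most $\gamma$. Its length can be of order $\gamma\sqrt n$, but its component in any fixed direction is only of order $\gamma$.

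We use two standard facts about a standard normal vector [3]. The Poincaré inequality says that $\operatorname{Var}f(g)\le\mathbb E\|\nabla f(g)\|^2$ for locally Lipschitz $f$. The concentration inequality says that $\Pr\{f(g)>\mathbb Ef(g)+\gamma u\}\le e^{-u^2/2}$ for $u\ge0$ if $\operatorname{Lip}f\le\gamma$.

**Lemma 3.1:** Let $\nu:\mathbb R^n\to\mathbb R^n$ be odd with $\operatorname{Lip}\nu\le\gamma$, and let $X$ have columns $\nu(g_1),\dots,\nu(g_p)$. For any fixed $Z\in\mathbb R^{n\times n}$ and any fixed projector $\Pi$ of rank at most $d$,

(a) $\mathbb E\|Z\nu(g)\|^2\le\gamma^2\|Z\|_F^2$;

(b) $\operatorname{Var}\big(\nu(g)^TZg\big)\le4\gamma^2\|Z\|_F^2$;

(c) $\Pr\{\|\Pi X\|_F>2\gamma\sqrt{dp}\}\le e^{-dp/2}$.

**Proof:** Since $\nu$ is odd it has mean zero, so (a) is the Poincaré inequality applied to each row of $Z$. The function in (b) has gradient $Z^T\nu(g)+\nu'(g)^TZg$ almost everywhere, and each of the two terms has mean square at most $\gamma^2\|Z\|_F^2$. In (c), $\|\Pi X\|_F$ is a $\gamma$-Lipschitz function of $G$ whose mean is at most $\gamma\sqrt{dp}$ by (a). ∎

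Let $\mathcal A=A_0+S$, where $S$ is a subspace of dimension $q\ge1$ and $A_0$ is any member of $\mathcal A$. For a symmetric weight $0\preceq W\preceq I$ and a number $\lambda>0$, our update is the solution $A_+$ of

$$\min_{A\in\mathcal A}\ \frac1p\|W(AG-Y)\|_F^2+\lambda\|A-A_0\|_F^2. \tag{3.1}$$

This is a weighted form of (1.2) with several secant equations, as in [20]. For $p=1$ and $W=I$ it tends to (1.2) as $\lambda\to0$.

The norm on $S$ that goes with (3.1) is

$$\|E\|_W^2=\|WE\|_F^2+\lambda\|E\|_F^2 .$$

Let $E_1,\dots,E_q$ be an orthonormal basis of $S$ for this norm, and put $K=\sum_iE_iE_i^T$. The matrix $K$ does not depend on the basis. Roughly, $u^TWKWu$ counts the parameters that the fit must determine from the single equation in the unit direction $u$. The next lemma chooses $W$ so that no equation is responsible for too many.

**Lemma 3.2:** Let $t,\lambda>0$. There are a weight $W$ and a subspace $U$ with

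$$WKW\preceq2tI,\qquad \dim U\le2q/t, \tag{3.2}$$

which can be chosen to have either one of the following properties:

(a) $\|QE\|_F^2\le2\|E\|_W^2$ for all $E\in S$;

(b) $\|W\|_F^2\le2q/t$, and $\|QE\|^2\le t\|E\|_W^2$ for all $E\in S$.

**Proof:** Write $\Theta=W^2$ and $K=K(\Theta)$. If $D_1,\dots,D_q$ is a fixed basis of $S$ with Gram matrix $\Gamma$ in the norm $\|\cdot\|_W$, then $K=\sum_{i,j}(\Gamma^{-1})_{ij}D_iD_j^T$. So $K(\Theta)$ is continuous and reverses the semidefinite order. Also

$$\operatorname{trace}(\Theta K)+\lambda\operatorname{trace}K=q. \tag{3.3}$$

In both cases $U$ will be spanned by the eigenvectors of $K$ whose eigenvalues exceed $t$.

For (a), start from $\Theta_0=I$ and iterate

$$\Theta_{j+1}=\big(I+K(\Theta_j)/t\big)^{-1}. \tag{3.4}$$

This map preserves order and $\Theta_1\preceq\Theta_0$, so the sequence decreases. By (3.3) it stays above $(1+q/(\lambda t))^{-1}I$. Stop at the first $j$ with $\Theta_j\preceq2\Theta_{j+1}$. Every earlier step at least halves the determinant, so

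$$j\le n\log_2\big(1+q/(\lambda t)\big). \tag{3.5}$$

Take $\Theta=\Theta_j$. Then $K\preceq t\Theta_{j+1}^{-1}\preceq2t\Theta^{-1}$, which is the first part of (3.2). Each eigenvalue of $K$ above $t$ contributes at least $t/2$ to $\operatorname{trace}(\Theta_{j+1}K)\le\operatorname{trace}(\Theta K)\le q$, which gives the second part. Finally $Q\preceq2\Theta_{j+1}\preceq2\Theta$, which gives (a).

For (b), let $f(\kappa)$ equal $0$ on $[0,t/2]$, $2\kappa/t-1$ on $[t/2,t]$, and $t/\kappa$ for $\kappa\ge t$. The map $\Theta\mapsto f(K(\Theta))$ takes the compact convex set $\{0\preceq\Theta\preceq I\}$ continuously into itself. By Brouwer's theorem it has a fixed point, and there $WKW=Kf(K)\preceq tI$. Each eigenvalue of $K$ above $t$ contributes $t$ to $\operatorname{trace}(Kf(K))\le q$, so (3.2) holds. Since $f(\kappa)\le2\kappa f(\kappa)/t$, we have $\|W\|_F^2=\operatorname{trace}f(K)\le2q/t$. Lastly, if $E=\sum c_iE_i$ and $\|u\|=1$, then

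$$\|E^TQu\|^2\le\|c\|^2\sum_i\|E_i^TQu\|^2=\|E\|_W^2\,u^TQKQu\le t\|E\|_W^2 .$$

This proves (b). ∎

Part (a) is a matrix analogue of the reweighting of Cohen et al. [6], who bound all the leverage scores of a matrix by scaling down a few rows. Part (b) adds an idea from the optimal designs of Kiefer and Wolfowitz [16].

**Lemma 3.3:** Let $t\ge1$ and $WKW\preceq2tI$. With probability at least $1-qe^{-p/(40t)}$ the following holds. For every $A'\in\mathcal A$ and every splitting $Y-A'G=X_1+X_2$, the solution of (3.1) satisfies

$$\|A_+-A'\|_W\le2\Big(\frac{\|WX_1\|_F}{\sqrt p}+\|\xi\|+\sqrt\lambda\,\|A_0-A'\|_F\Big), \tag{3.6}$$

where $\xi\in\mathbb R^q$ has components $\xi_i=\langle WX_2,WE_iG\rangle/p$.

**Proof:** Let $\Gamma(g)$ be the $q\times q$ matrix with entries $(WE_ig)^T(WE_jg)+\lambda\langle E_i,E_j\rangle$. It is positive semidefinite with mean $I$. Let $\|c\|=1$ and $E=\sum c_jE_j$. The $i$th component of $\Gamma(g)c$ has mean $c_i$ and variance at most $2\|E_i^TW^2E\|_F^2$. These bounds sum to $2\langle WE,\,WKW\cdot WE\rangle\le4t$. Hence $\mathbb E\,\Gamma(g)^2\preceq5tI$.

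Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\mathbb E\,e^{-\theta\Gamma(g)}\preceq e^{-\theta+5t\theta^2/2}I$ for $\theta>0$. Following [1], we apply the Golden-Thompson inequality $\operatorname{trace}e^{A+B}\le\operatorname{trace}(e^Ae^B)$ once for each probe and obtain

$$\mathbb E\operatorname{trace}\exp\Big(-\theta\sum_{j=1}^p\Gamma(g_j)\Big)\le q\,e^{p(-\theta+5t\theta^2/2)} .$$

Take $\theta=1/(10t)$. By Markov's inequality, $\sum_j\Gamma(g_j)\succeq(p/2)I$ with the stated probability. In that event

$$\|E\|_G^2:=\frac1p\|WEG\|_F^2+\lambda\|E\|_F^2\ \ge\ \tfrac12\|E\|_W^2\qquad\text{for all }E\in S .$$

Let $\Delta=A_+-A'$. The normal equations of (3.1), taken in the direction $\Delta$, give

$$\begin{aligned}\|\Delta\|_G^2&=\frac1p\langle W(X_1+X_2),W\Delta G\rangle+\lambda\langle A_0-A',\Delta\rangle\\ &\le\Big(\frac{\|WX_1\|_F}{\sqrt p}+\sqrt\lambda\,\|A_0-A'\|_F\Big)\|\Delta\|_G+\|\xi\|\,\|\Delta\|_W .\end{aligned}$$

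Together with $\|\Delta\|_W\le\sqrt2\|\Delta\|_G$, this is (3.6). ∎

We now fix the parameters for an affine set:

$$m=\big\lceil\sqrt{q\log2q}\,\big\rceil,\qquad t=q/m,\qquad p=400m. \tag{3.7}$$

Then $\sqrt q\le m\le q$, so $t\ge1$. Also $\dim U\le2m$, and Lemma 3.3 fails with probability at most $q(2q)^{-10}<10^{-3}$.

One preliminary probe $g$ determines $\lambda$. Put

$$R=\sqrt n\,\Big(10^3\big(\|y(g)-A_0g\|+\delta\|g\|\big)+2\delta\Big),\qquad\lambda=\delta^2/R^2 .$$

If $v$ is a leading right singular vector of $A_*-A_0$, then

$$\|A_*-A_0\|\,|v^Tg|\le\|(A_*-A_0)g\|\le\|y(g)-A_0g\|+\delta\|g\|.$$

The probability that $|v^Tg|<10^{-3}$ is less than $10^{-3}$. Outside that event,

$$\sqrt\lambda\,\|A_0-A'\|_F\le\delta\qquad\text{whenever }\|A'-A_*\|_F\le2\delta\sqrt n. \tag{3.8}$$

**Theorem 3.4:** Let $\mathcal A$ be affine of dimension $q\ge 1$, and let (1.3) hold with $\beta=1$. Suppose also that

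$$\min_{A\in\mathcal A}\|F'(x)-A\|_F\le q^{1/4}\delta/\beta\qquad\text{for almost every }x. \tag{3.9}$$

Choose $W$ and $U$ by Lemma 3.2(a) and compute $A_+$ from (3.1). With probability at least 0.99, $(U,QA_+)$ is a $(2m,C\delta)$-model of $F$.

**Proof:** The Lipschitz map $F$ is differentiable almost everywhere. Let $J=\mathbb E\,F'(x_1+g)$, and let $A'$ be the point of $\mathcal A$ nearest to $J$ in the Frobenius norm. By convexity,

$$\|J-A_*\|\le\delta,\qquad \|J-A'\|_F\le q^{1/4}\delta\le\delta\sqrt m .$$

Since $q\le n^2$, (3.8) applies to $A'$.

In Lemma 3.3 take $X_1=(J-A')G$ and $X_2=Y-JG$. Then $\mathbb E\|WX_1\|_F^2/p\le\delta^2m$. The columns of $X_2$ are values of $\nu(g)=y(g)-Jg$, which is odd and $2\delta$-Lipschitz. Integration by parts gives $\mathbb E\,\nu(g)g^T=\mathbb E\,\nu'(g)=0$. Thus $\xi_i$ is the average of $p$ independent copies of $\nu(g)^TW^2E_ig$, and each has mean zero. By Lemma 3.1(b) and $\|W^2E_i\|_F\le1$,

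$$\mathbb E\|\xi\|^2\le16\delta^2q/p\le\delta^2m .$$

Two applications of Markov's inequality, with (3.6) and (3.8), show that $\|A_+-A'\|_W\le C\delta\sqrt m$ with probability at least 0.99.

Set $L=Q(J-A_+)$. By Lemma 3.2(a), $\|L\|_F\le C\delta\sqrt m$. Moreover $QF-QA_+-L=Q(F-J)$ is $2\delta$-Lipschitz. ∎

Condition (3.9) holds in particular when $F'(x)\in\mathcal A$ almost everywhere. The construction then needs only the iteration (3.4), an eigendecomposition and a linear least squares problem. A poor choice of $A_0$ costs no evaluations. It enters the bound (3.5) on the arithmetic through $\log R$.

## 4. Incorporating an inexact structure

Assumption (1.3) alone allows $F'(x)$ to be as far as $\delta\sqrt n$ from $\mathcal A$ in the Frobenius norm. We handle this by measuring the misfit only on a collection of small subspaces. The collection must be small enough for Lemma 3.1(c) to hold on all of them at once. We begin with a finite set of matrices, where invertibility plays no part.

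**Theorem 4.1:** Let $\mathcal F$ be a set of $N$ matrices, and suppose $\operatorname{Lip}(F-\bar A)\le\gamma$ for an unknown $\bar A\in\mathcal F$. Let $d\ge1$ be an integer with $d^2\ge\log N$. From $800d$ probes one can construct a pair that is a $(d,102\gamma)$-model of $F$ with probability at least 0.999.

**Proof:** If $d\ge n$, take $U=\mathbb R^n$ and $B=0$. Otherwise we use two independent rounds of $p=400d$ probes. The first finds $\bar A$ up to a matrix of rank $d$ and a matrix of small norm. The second approximates the range of the part of rank $d$.

For $A,A'\in\mathcal F$, let $\Pi_{A,A'}$ project onto $d$ leading left singular vectors of $A-A'$. Using the first round, choose $\hat A\in\mathcal F$ to minimize

$$\max_{A,A'}\|\Pi_{A,A'}(\hat AG-Y)\|_F .$$

By Lemma 3.1(c), the value of this objective at $\bar A$ is at most $2\gamma\sqrt{dp}$, except with probability $N^2e^{-dp/2}$. Then

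$$\|\Pi_{\hat A,\bar A}(\hat A-\bar A)G\|_F\le4\gamma\sqrt{dp}.$$

For a fixed $A\in\mathcal F$, let $V_A$ contain the corresponding $d$ right singular vectors of $A-\bar A$. We have

$$\|\Pi_{A,\bar A}(A-\bar A)G\|_F\ge\sigma_d(A-\bar A)\,\|V_A^TG\|_F .$$

The square of the last factor is chi-squared with $dp$ degrees of freedom. By the Chernoff bound it is below $dp/4$ with probability at most $(e^{3/4}/4)^{dp/2}\le e^{-dp/4}$. Excluding this event for each of the $N$ choices of $A$, we obtain

$$\sigma_d(\hat A-\bar A)\le8\gamma. \tag{4.1}$$

Now condition on a first round for which (4.1) holds. For $A\in\mathcal F$, let $L_A$ be the singular value decomposition of $A-\hat A$ truncated after $d$ terms, and write $\bar L=L_{\bar A}$. By (4.1),

$$\operatorname{Lip}(F-\hat A-\bar L)\le9\gamma. \tag{4.2}$$

Let $\Pi'_{A,A'}$ project onto the range of $L_A-L_{A'}$, which has dimension at most $2d$. With $G$ and $Y$ now taken from the second round, choose $\hat L$ among the matrices $L_A$ to minimize

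$$\max_{A,A'}\big\|\Pi'_{A,A'}\big((\hat A+\hat L)G-Y\big)\big\|_F .$$

By (4.2) and Lemma 3.1(c), the value at $\bar L$ is at most $18\gamma\sqrt{2dp}$, except with probability $N^2e^{-dp}$. One of the projectors is onto the range of $\hat L-\bar L$, so $\|(\hat L-\bar L)G\|_F\le51\gamma\sqrt{dp}$. Let $U$ be the range of $\hat L$. Then $Q\hat L=0$, and hence

$$\|Q\bar LG\|_F\le51\gamma\sqrt{dp}.$$

Write $\bar L=\bar LVV^T$, where $V$ has $d$ orthonormal columns and does not depend on the second round. The $d\times p$ standard normal matrix $V^TG$ satisfies

$$\Pr\{\sigma_d(V^TG)<\sqrt p-\sqrt d-u\}\le e^{-u^2/2}\qquad(u\ge0)$$

by [8, Theorem II.13]. Taking $u=\sqrt p/4$ shows that $\sigma_d(V^TG)\ge\sqrt p/2$, except with probability $e^{-p/32}$. Since $\|Q\bar LG\|_F\ge\|Q\bar L\|_F\,\sigma_d(V^TG)$, we get $\|Q\bar L\|_F\le102\gamma\sqrt d$.

By (4.2), $(U,Q\hat A)$ is the required model, with $L=Q\bar L$. The total probability of failure is at most $3N^2e^{-100d^2}+e^{-12d}<10^{-3}$. ∎

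Both selection rules are minimum distance estimates in the manner of Yatracos [23]. The final step is the argument behind the randomized range finder [14]. The square root arises because $p$ probes observed in $d$ directions give failure probability $e^{-dp/4}$, which is enough to compare $N$ candidates once $dp$ is a large multiple of $\log N$. The cost, including that of section 2, is proportional to $p+d$.

An affine set is unbounded, so we cannot simply replace it by a finite net. The second weight of Lemma 3.2 confines the search to a ball whose radius depends only on $q$ and $\delta$.

**Theorem 4.2:** Let $\mathcal A$ be affine of dimension $q\ge1$, let (1.3) hold with $\beta=1$, and let $m$ be given by (3.7). From $Cm$ probes one can construct a pair that is a $(Cm,C\delta)$-model of $F$ with probability at least 0.99.

**Proof:** Choose $W$ and a subspace $U_0$ by Lemma 3.2(b), let $Q_0$ project onto $U_0^\perp$, and compute $A_+$ from (3.1). In Lemma 3.3 take $A'=A_*$, $X_1=Y-A_*G$ and $X_2=0$. By Lemma 3.1(a),

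$$\mathbb E\|WX_1\|_F^2/p\le\delta^2\|W\|_F^2\le2\delta^2m .$$

Markov's inequality, (3.6) and (3.8) give an absolute constant $C_1$ such that, except with probability $3\cdot10^{-3}$, we have $\|A_+-A_*\|_W\le C_1\delta\sqrt m$. By Lemma 3.2(b),

$$\|Q_0A_+-Q_0A_*\|\le C_1\delta\sqrt{tm}=C_1\delta\sqrt q .$$

The affine set $Q_0\mathcal A$ has dimension at most $q$. By comparison of volumes, its ball of radius $C_1\delta\sqrt q$ about $Q_0A_+$ has a $\delta$-net $\mathcal F$ with $N\le(1+2C_1\sqrt q)^q$ members. Thus $\log N\le Cm^2$, and $\operatorname{Lip}(Q_0F-\bar A)\le2\delta$ for some $\bar A\in\mathcal F$.

Apply Theorem 4.1 to $Q_0F$, with new probes. It gives a $(Cm,204\delta)$-model $(U_1,B_1)$ of $Q_0F$. Let $Q_1$ project onto $U_1^\perp$, and let $L_1$ be the matrix in (2.1). Put $U=U_0+U_1$. Then $QQ_0=QQ_1=Q$, so

$$QF-QB_1-QL_1=Q\,(Q_1Q_0F-B_1-L_1).$$

Hence $(U,QB_1)$ is the required model of $F$. ∎

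## 5. Counting function evaluations

We can now state the main result.

**Theorem 5.1:** Suppose that one of the following holds:

(i) $\mathcal A$ is an affine set of dimension $q\ge1$, and $m=\lceil\sqrt{q\log2q}\,\rceil$;

(ii) $\mathcal A$ is covered by $N$ given balls of radius $\delta/\beta$ in the norm $\|\cdot\|$, and $m=\lceil\sqrt{\log2N}\,\rceil$.

For each $\omega\ge1$ there is a randomized method that makes at most $Cm$ preliminary evaluations and then one evaluation per iterate, with the following property. For every $F$ satisfying (1.3) and every $x_1$, with probability at least 0.99,

$$\|x_k-x_*\|\le2\omega^2\beta\|F(x_1)\|\left(C\omega\delta+\frac C\omega\sqrt{\frac mk}\right)^k\qquad\text{for all }k\ge Cm. \tag{5.1}$$

In particular, there is an absolute constant $\delta_0>0$ such that, if $\delta\le\delta_0$ and $0<\varepsilon<1$, the accuracy (1.4) is reached with probability at least 0.99 in at most

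$$C\left(m+\frac{\log(1/\varepsilon)}{\log(1/\delta)}\right) \tag{5.2}$$

evaluations of $F$.

**Proof:** Scale so that $\beta=1$. In case (i), construct a $(Cm,C\delta)$-model by Theorem 4.2, or by Theorem 3.4 if (3.9) is known to hold. In case (ii), apply Theorem 4.1 to the centers of the balls, with $\gamma=2\delta$ and $d=m$. Theorem 2.2 then gives (5.1).

For (5.2) take $\omega=\delta^{-1/2}$. The quantity in parentheses in (5.1) is at most $C\sqrt\delta$, which is at most $\delta^{1/4}$ if $\delta_0$ is small enough. The error is then at most $\delta^{k/4-2}\beta\|F(x_1)\|$ for $k\ge Cm$. ∎

With $\omega=1$ the rate in (5.1) is $(C\delta+C\sqrt{m/k})^k$. The second term has the familiar form of a superlinear rate, with $m$ in place of the dimension. The first accounts for the nonlinearity of $F$ and for the error in the structure.

Both terms of (5.2) are needed. For the first we use the following result of Dereziński, Epperly and Meyer [11, Theorem 3.3]. Let $O$ be a uniformly distributed orthogonal matrix of order $n$, where $n$ exceeds an absolute constant, and let $e_1$ be the first unit vector. Any algorithm that uses only products $Ov$, and finds $x$ with $\|Ox-e_1\|\le1/2$ with probability at least $2/3$, needs at least $n/2$ products.

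**Theorem 5.2:** Let $n$ exceed an absolute constant, and let $\mathcal A$ contain all orthogonal matrices of order $n$. Let $\beta=1$ and $0<\delta,\varepsilon\le1/2$. Suppose a randomized method makes at most $k$ evaluations and reaches (1.4) with probability at least $2/3$, for every $x_1$ and every $F$ satisfying (1.3). Then

$$k\ge\max\left\{\frac n2,\ \ \frac{\log(1/\varepsilon)}{4\log(4/\delta)}-\frac54\right\}.$$

**Proof:** For the first bound take $F(x)=Ox-e_1$ and $x_1=0$. Here $\|x-x_*\|=\|F(x)\|$ and $\|F(x_1)\|=1$, so the quoted result applies.

For the second we construct a random scalar function. Let $\theta=\delta/4$, let $b_1,b_2,\dots$ be independent uniform signs, and put $a_j=\sum_{i=1}^jb_i\theta^i$ for $j\ge0$. Let $I_j$ be the open interval of length $\theta^j$ centered at $a_j$. Since $\theta\le1/8$, $I_{j+1}$ lies in the middle half of $I_j$. Let $\chi_j$ equal 1 on the middle half of $I_j$, equal 0 outside $I_j$, and be linear in between. Define

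$$f(u)=u-\sum_{j\ge0}b_{j+1}\theta^{j+1}\chi_j(u).$$

The terms of the sum vary on disjoint sets, so the sum is $\delta$-Lipschitz. The zero of $f$ is $u_*=\lim a_j$, and $f(1)=1$. Let $F$ act as $f$ on the first coordinate and as the identity on the others, and take $x_1=e_1$. Then (1.3) holds with $A_*=I$.

Let $D(u)$ be the least $j$ with $u\notin I_j$. Both $D(u)$ and $f(u)$ are determined by $b_1,\dots,b_{D(u)}$. We may therefore answer each query $u$ by disclosing signs in order until an interval excludes $u$. The two possible positions of the next interval are disjoint, so each new sign ends this process with probability at least $1/2$. Thus a query discloses at most two new signs on average.

Count the first coordinate $\hat u$ of the output as one more query. Then $\mathbb E\,D(\hat u)\le2(k+1)$, so $D(\hat u)\le4k+4$ with probability at least $1/2$. As $u_*$ lies in the middle half of every $I_j$, in that event

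$$|\hat u-u_*|\ge\theta^{4k+4}/4\ge\theta^{4k+5}.$$

Success with probability $2/3$ therefore requires $\varepsilon\ge\theta^{4k+5}$. ∎

When $\mathcal A$ consists of all matrices we have $q=n^2$. So in case (i), (5.2) cannot be improved, as a bound in terms of $q$, $\delta$ and $\varepsilon$, by more than a factor of order $\sqrt{\log2q}$. The orthogonal group is covered by $(3/\delta)^{n^2}$ balls of radius $\delta$. So in case (ii), for each fixed $\delta\le\delta_0$, the dependence on $N$ and $\varepsilon$ is optimal up to a constant factor.

## 6. Applications of the square root law

Case (i) of Theorem 5.1 covers any problem whose Jacobians stay close, in the sense of (1.3), to $A_0+\sum_{i=1}^q\theta_iD_i$, where the matrices are known and the coefficients are not. The matrices may be dense and nonsymmetric. Prescribed sparsity patterns and partly known Jacobians are special cases.

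Case (ii) reaches structures that are not affine. Suppose, for example, that $A_*-A_0$ has at most $q$ nonzero entries in unknown positions and has norm at most $a$. Covering each of the possible patterns separately gives

$$\log N\le q\log\big(n^2(1+2\beta a/\delta)\big).$$

Up to this logarithm, the square root law therefore holds without knowledge of the pattern.

The theorem also has a local form. Suppose that $F$ is defined only on the closed ball of radius $r=2\beta\|F(x_1)\|$ about $x_1$, and satisfies (1.3) there with $\delta\le1/4$. For $\|u\|>r$ define

$$F(x_1+u)=F(x_1)+\frac{\|u\|}{r}\Big(F\big(x_1+ru/\|u\|\big)-F(x_1)\Big).$$

Estimating radial and angular changes separately shows that the extension satisfies (1.3) with $2\delta$ in place of $\delta$. Each of its values costs one evaluation in the ball, and its zero lies in the ball. In particular, suppose that $F'$ has Lipschitz constant $\ell$ on the ball, that $F'(x_1)\in\mathcal A$, and that $\|F'(x_1)^{-1}\|\le\beta$. Then the extension satisfies (1.3) with $\delta=4\beta^2\ell\|F(x_1)\|$, provided this is at most $1/2$. So (5.2) holds under the Kantorovich condition for Newton's method, with a smaller absolute constant, although no approximation to $F'(x_1)$ is supplied.

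Dennis and Schnabel [9, section 5], reporting an observation of McCord and Heath, note that imposing structure can forfeit the $O(n^2)$ arithmetic of a factored update. In our method the structure is used only while the model is built. Afterwards $M_k$ changes by rank one. If a QR factorization of its first block is updated as in [13], each solution of (2.2) takes $O(n^2)$ operations.

The results have several limits. They are uniform over structures, and a particular structure, such as a band, may allow far fewer evaluations. The searches of section 4 are exhaustive, and we have no efficient substitute for them when (3.9) fails. Assumption (1.3) is stronger than asking only that $x-A_*^{-1}F(x)$ be a contraction, so any known scaling of the variables and equations should be applied first. The constants are large, and we have not tested the method numerically. We leave open whether the factor $\sqrt{\log2q}$ can be removed and how large $\delta_0$ can be taken.

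## References

[1] R. Ahlswede and A. Winter. (2002) "Strong converse for identification via quantum channels", IEEE Trans. Inform. Theory 48, 569-579.

[2] N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco and D. Persson. (2025) "Query efficient structured matrix learning", arXiv:2507.19290.

[3] S. Boucheron, G. Lugosi and P. Massart. (2013) Concentration Inequalities, Oxford University Press, Oxford.

[4] C.G. Broyden. (1965) "A class of methods for solving nonlinear simultaneous equations", Math. Comp. 19, 577-593.

[5] C.G. Broyden, J.E. Dennis Jr. and J.J. Moré. (1973) "On the local and superlinear convergence of quasi-Newton methods", J. Inst. Math. Appl. 12, 223-245.

[6] M.B. Cohen, Y.T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. (2015) "Uniform sampling for matrix approximation", Proceedings of Innovations in Theoretical Computer Science, 181-190.

[7] A.R. Curtis, M.J.D. Powell and J.K. Reid. (1974) "On the estimation of sparse Jacobian matrices", J. Inst. Math. Appl. 13, 117-119.

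[8] K.R. Davidson and S.J. Szarek. (2001) "Local operator theory, random matrices and Banach spaces", in Handbook of the Geometry of Banach Spaces, Vol. 1, North-Holland, Amsterdam, 317-366.

[9] J.E. Dennis Jr. and R.B. Schnabel. (1979) "Least change secant updates for quasi-Newton methods", SIAM Review 21, 443-459. Cited from Cornell Computer Science Technical Report TR78-344.

[10] J.E. Dennis Jr. and H.F. Walker. (1981) "Convergence theorems for least-change secant update methods", SIAM J. Numer. Anal. 18, 949-987.

[11] M. Dereziński, E.N. Epperly and R.A. Meyer. (2026) "The matrix-vector complexity of Ax = b", arXiv:2602.04842.

[12] E. Gallmeier and S.E. Otto. (2026) "Efficient approximation of structured linear operators using randomized one-sided queries", arXiv:2610.07513.

[13] P.E. Gill, G.H. Golub, W. Murray and M.A. Saunders. (1974) "Methods for modifying matrix factorizations", Math. Comp. 28, 505-535.

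[14] N. Halko, P.G. Martinsson and J.A. Tropp. (2011) "Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions", SIAM Review 53, 217-288.

[15] R. Jiang and A. Mokhtari. (2024) "Online learning guided quasi-Newton methods with global non-asymptotic convergence", arXiv:2410.02626.

[16] J. Kiefer and J. Wolfowitz. (1960) "The equivalence of two extremum problems", Canad. J. Math. 12, 363-366.

[17] D. Lin, H. Ye and Z. Zhang. (2021) "Explicit superlinear convergence rates of Broyden's methods in nonlinear equations", arXiv:2109.01974.

[18] C. Musco and I. Ramesh. (2026) "Nearly instance optimal sparse matrix approximation from matrix-vector products", arXiv:2606.12179.

[19] A. Rodomanov and Y. Nesterov. (2022) "Rates of superlinear convergence for classical quasi-Newton methods", Math. Prog. 194, 159-190.

[20] R.B. Schnabel. (1983) "Quasi-Newton methods using multiple secant equations", University of Colorado Technical Report CU-CS-247-83.

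[21] G.M. Shroff and H.B. Keller. (1993) "Stabilization of unstable procedures: the recursive projection method", SIAM J. Numer. Anal. 30, 1099-1120.

[22] H.F. Walker and L.T. Watson. (1990) "Least-change secant update methods for underdetermined systems", SIAM J. Numer. Anal. 27, 1227-1262.

[23] Y.G. Yatracos. (1985) "Rates of convergence of minimum distance estimators and Kolmogorov's entropy", Ann. Statist. 13, 768-774.
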